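# Low-discrepancy SGD via generating functions: resonances, a new phase diagram, benefit from randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

On least squares problems with power-law spectra, SGD with independent samples has a signal-dominated and a noise-dominated phase. For translation-invariant problems on a torus, we ask whether the second phase disappears if the samples are spread evenly along a Kronecker sequence, such as the golden ratio sequence. We express the time-averaged loss through an explicit generating function and prove that even spreading does harm: 1) the loss exponent $\min\{\zeta,2-1/\nu\}$ drops to $\min\{\zeta,\frac{\nu\zeta+1}{\nu+2},\frac{2\nu}{\nu+2}\}$, which is strictly smaller whenever $\zeta>\frac12$; 2) for $\zeta<\frac12$ the leading constant is explicit, and without momentum it always exceeds that of tuned independent sampling; 3) momentum of either sign lowers the largest stable effective learning rate. The cause is small-denominator resonances between Fourier modes.

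## 1 Introduction

We study SGD with momentum for kernel regression on the torus $\mathbb T^d=(\mathbb R/\mathbb Z)^d$. In terms of the error $f_t$ (model minus target), the algorithm is

$$f_{t+1}=f_t+v_{t+1},\qquad v_{t+1}=\beta v_t-\alpha f_t(x_t)\,\mathcal K(\cdot-x_t),\qquad v_0=0. \tag{1}$$

Here $\mathcal K$ is a translation-invariant kernel, $\alpha>0$ and $|\beta|<1$.

For independent uniform $x_t$, this model was solved by Velikanov, Kuznedelev and Yarotsky (2023), cited below as VKY. It is their basic example in which the "spectrally expressible" approximation is exact. Under power laws with spectral exponent $\nu$ and target exponent $\zeta$, full-batch gradient descent has loss of order $t^{-\zeta}$. SGD matches this rate up to a ceiling $t^{-(2-1/\nu)}$, which is attributed to sampling noise.

Translation invariance offers a natural way to remove that noise. One can take

$$x_t=x_0+t\theta \tag{2}$$

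with badly approximable $\theta$. For $d=1$ the first $T$ points then have discrepancy $O(T^{-1}\log T)$, against about $T^{-1/2}$ for independent points. Existing theory suggests that better equidistribution speeds up SGD (Lu et al., 2022). *Does this choice eliminate the noise-dominated phase?*

**Outline and main contributions.** We show that it lowers the ceiling instead, and also slows down much of the signal-dominated phase.

1. The dynamics (1), (2) is again exactly spectrally expressible. We find its **generating function** (Section 3) and a sharp **stability condition** (Section 4).
2. We determine the **phase diagram** by matching upper and lower bounds, in every dimension and for every momentum. It has a new transition at $\zeta=\frac12$ and two **resonant phases**, both polynomially slower than independent sampling (Theorem 1). Lattice mini-batches of any size have the same exponents.
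3. Below the transition we compute the **leading constant**. At $\beta=0$, its ratio to the constant of VKY is a **universal function** of $\zeta$ and $\alpha\operatorname{Tr}\mathbf H$ (Theorem 2).

Earlier work is reviewed in Appendix A, and the longer proofs are in Appendices B–F.

## 2 The setting

Enumerate $\mathbb Z^d$ as $k_1,k_2,\dots$ by nondecreasing length and put $e_n(x)=e^{2\pi ik_n\cdot x}$. Let $\mathcal K=\sum_n\lambda_ne_n$ with $\lambda_n>0$. The $\lambda_n$ are the eigenvalues of the Hessian $\mathbf H$. Let $w_n=|\langle f_0,e_n\rangle|^2$. We assume

$$\lambda_n\sim\Lambda n^{-\nu},\qquad w_n\sim\varkappa K n^{-\varkappa-1},\qquad \nu>1,\quad \zeta=\varkappa/\nu>0. \tag{3}$$

The second condition is the termwise form of the assumption $\sum_{l\ge n}w_l\sim Kn^{-\varkappa}$ of VKY. We need it because individual coefficients will matter.

Write $\|x\|$ for the distance from a real $x$ to $\mathbb Z$. Throughout, $\theta$ is *badly approximable*:

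$$\|k\cdot\theta\|\ge c|k|^{-d}\qquad\text{for all }k\in\mathbb Z^d\setminus\{0\}.$$

Examples are the golden ratio and $(2^{1/(d+1)},\dots,2^{d/(d+1)})$ (Schmidt, 1980). The shift $x_0$ is uniform, so each $x_t$ is uniform. We set

$$L(t)=\tfrac12\,\mathbb E\|f_t\|_{L^2}^2,\qquad \alpha_{\rm eff}=\frac{\alpha}{1-\beta}.$$

Following VKY, we measure convergence by $\sum_{t\le T}tL(t)$. Growth of order $T^{2-\xi}$ corresponds to a loss of order $t^{-\xi}$ on average.

**The independent baseline.** VKY prove exactness of their approximation on grids (their Proposition 2). The computation uses only $|e_n|=1$ and applies equally to the uniform measure. In their stability region $\widetilde U(1)<1$, and for $\zeta\ne2-1/\nu$, their Theorem 2 gives $\xi_{\rm iid}=\min\{\zeta,2-1/\nu\}$ at every batch size. For batch size one, $\beta=0$, $\alpha\operatorname{Tr}\mathbf H<2$ and $\zeta<2-1/\nu$, it reads

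$$\sum_{t\le T}tL_{\rm iid}(t)\sim\frac{C_{\rm iid}}{2-\zeta}T^{2-\zeta},\qquad C_{\rm iid}=\frac{K\Gamma(1+\zeta)(2\alpha\Lambda)^{-\zeta}}{2-\alpha\operatorname{Tr}\mathbf H}. \tag{4}$$

## 3 Generating functions in the moving frame

Along the sequence (2), mode $n$ oscillates with *phase* $\varphi_n=k_n\cdot\theta \bmod 1$. Put $\omega_n=e^{2\pi i\varphi_n}$ and

$$R_n(z)=\frac1{1-z\omega_n},\qquad u_n(z)=\frac{\alpha\lambda_nz\omega_n}{(1-z\omega_n)(1-\beta z\omega_n)},\qquad D=1+\sum_nu_n,\qquad G=\frac1D.$$

For a matrix $\Phi$, write $\|\Phi\|_w^2=\sum_{n,l}w_l|\Phi_{nl}|^2$. The symbol $[z^t]$ extracts a Taylor coefficient.

**Proposition 1.** *We have*

$$2L(t)=\big\|[z^t]\Phi\big\|_w^2,\qquad \Phi_{nl}=R_l\,(\delta_{nl}-u_nG). \tag{5}$$

*Proof.* First let $f_0$ be a trigonometric polynomial. Set $a_{t,n}=\langle f_t,e_n\rangle e_n(x_t)$ and $b_{t,n}=\langle v_t,e_n\rangle e_n(x_t)$. Then (1) becomes

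$$b_{t+1,n}=\omega_n\Big(\beta b_{t,n}-\alpha\lambda_n\sum_la_{t,l}\Big),\qquad a_{t+1,n}=\omega_na_{t,n}+b_{t+1,n}.$$

Hence $\tilde a_n=\sum_ta_{t,n}z^t$ satisfies $\tilde a_n=R_na_{0,n}-u_n\sum_l\tilde a_l$. Summing over $n$ gives $\sum_l\tilde a_l=G\sum_lR_la_{0,l}$, so $\tilde a=\Phi a_0$. Averaging over $x_0$ gives $\mathbb E\,a_{0,l}\overline{a_{0,m}}=w_l\delta_{lm}$, and (5) follows. The general case follows because $L(t)$ is a continuous quadratic form in $f_0\in L^2$. ∎

## 4 Stability analysis

The function

$$F(z)=\sum_n\lambda_n\frac{1+z\omega_n}{1-z\omega_n}$$

has real part $(1-|z|^2)\sum_n\lambda_n|R_n|^2$. Partial fractions give

$$D(z)=1+\frac{\alpha_{\rm eff}}2\big(F(z)-F(\beta z)\big). \tag{6}$$

The role of $\widetilde U(1)$ is taken by

$$U_*=\frac{\alpha_{\rm eff}}2\max_{|z|=|\beta|}\operatorname{Re}F(z).$$

**Proposition 2.** *If $U_*<1$, then on the unit disc*

$$\operatorname{Re}D\ge1-U_*+\frac{\alpha_{\rm eff}}2(1-|z|^2)\sum_n\lambda_n|R_n|^2, \tag{7}$$

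*so $\Phi$ is analytic there. If $U_*>1$, then $\limsup_tL(t)^{1/t}>1$.*

Inequality (7) follows from (6) and the maximum principle. Divergence is proved in Appendix C.

At $\beta=0$ the condition is $\alpha\operatorname{Tr}\mathbf H<2$, as for independent samples. For $\beta\ne0$ the maximum of $\operatorname{Re}F$ exceeds its mean $\operatorname{Tr}\mathbf H$, so the admissible range of $\alpha_{\rm eff}$ shrinks. Keeping only the top eigenvalue shows that $U_*<1$ requires

$$\alpha_{\rm eff}<\frac{2}{\lambda_{\max}}\cdot\frac{1-|\beta|}{1+|\beta|}.$$

This bound vanishes as $\beta\to1$. For independent samples the critical $\alpha_{\rm eff}$ has a positive limit (VKY, Proposition 4).

## 5 Loss asymptotics under power laws

**Theorem 1.** *Assume (3) and $U_*<1$. If $\zeta\ne\frac12$, then*

$$\sum_{t\le T}tL(t)\asymp T^{2-\xi},\qquad \xi=\min\Big\{\zeta,\ \frac{\nu\zeta+1}{\nu+2},\ \frac{2\nu}{\nu+2}\Big\}.$$

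*If $\zeta=\frac12$, the sum is $T^{3/2+o(1)}$. The estimate with $\xi=\frac{2\nu}{\nu+2}$ holds for every $f_0\ne0$ with $w_n=O(n^{-2\nu})$, even a constant function.*

| Phase | Range | Independent samples | Kronecker samples |
|---|---|---|---|
| signal | $\zeta<\frac12$ | $\zeta$ | $\zeta$ |
| resonant signal | $\frac12<\zeta<2-\frac1\nu$ | $\zeta$ | $\frac{\nu\zeta+1}{\nu+2}$ |
| resonant noise | $\zeta>2-\frac1\nu$ | $2-\frac1\nu$ | $\frac{2\nu}{\nu+2}$ |

In both resonant phases the Kronecker exponent is strictly smaller. For example, for $\nu=2$ and a smooth target, the rate falls from $t^{-3/2}$ to $t^{-1}$.

Informally, the mechanism is as follows. A high mode $j$ decays at rate $\alpha_{\rm eff}\lambda_j\operatorname{Re}G$, where $G$ is evaluated at $\bar\omega_j$ without the term $u_j$. Suppose $\varphi_j$ lies at a small distance $x$ from the phase of a low mode. The two modes then look almost the same on consecutive samples, and the low one keeps cancelling the residual of the high one. In formulas, $|D|\approx1/x$ and $\operatorname{Re}G\approx x^2$.

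Dirichlet's principle produces modes with $x\approx1/j$, and these survive until $t\approx j^{\nu+2}$. Such a mode carries loss $w_j$ from the target and loss $\lambda_j^2$ deposited by the first updates. These two contributions give the two resonant exponents. The proof is in Appendices D–F.

**The constant in the signal phase.** For almost every $\varphi$, the series $\sum u_n$ converges absolutely at $z=e^{-2\pi i\varphi}$ (Appendix B). At such points define

$$X(\varphi)=\operatorname{Re}G,\qquad W(\varphi)=1+|G|^2\sum_n|u_n|^2.$$

**Theorem 2.** *Assume (3), $U_*<1$ and $\zeta<\frac12$. Then*

$$\sum_{t\le T}tL(t)\sim\frac{C}{2-\zeta}T^{2-\zeta},\qquad C=\frac{K\Gamma(1+\zeta)}{2}(2\alpha_{\rm eff}\Lambda)^{-\zeta}\int_0^1WX^{-\zeta}d\varphi\in(0,\infty). \tag{8}$$

*For $\beta=0$, put $r=\dfrac{\alpha\operatorname{Tr}\mathbf H}{2-\alpha\operatorname{Tr}\mathbf H}$. Then*

$$\frac C{C_{\rm iid}}=\frac{\mu(r)+r\mu(1)}{(1+r)^{1+\zeta}},\qquad \mu(r)=\int_{\mathbb R}\frac{(1+r^2y^2)^\zeta}{\pi(1+y^2)}\,dy. \tag{9}$$

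The ratio (9) does not depend on $\theta$, on $d$, or on the shape of the kernel. At the Kaczmarz step $\alpha\operatorname{Tr}\mathbf H=1$ it equals

$$\frac{\Gamma(\frac12-\zeta)}{2^\zeta\sqrt\pi\,\Gamma(1-\zeta)}.$$

This is about $1.40$ at $\zeta=\frac14$, and it diverges at the transition.

**Corollary.** *Let $\beta=0$ and $\zeta<\frac12$. Then $C>C_{\rm iid}$ whenever $\alpha\operatorname{Tr}\mathbf H\le\frac32$. For every stable $\alpha$, the constant $C$ exceeds $C_{\rm iid}$ at the learning rate $\min\{\alpha,1/\operatorname{Tr}\mathbf H\}$.*

*Proof.* A standard Cauchy variable $Y$ has $\mathbb E\log|1+irY|=\log(1+r)$. So $\mu(r)>(1+r)^{2\zeta}$ by Jensen's inequality. For $r\le3$, both $\mu(r)$ and $\mu(1)$ therefore exceed $(1+r)^\zeta$, which gives the first claim.

Up to a common factor independent of $\alpha$, we have $C_{\rm iid}=r^{-\zeta}(1+r)^{1+\zeta}$ and $C=r^{-\zeta}(\mu(r)+r\mu(1))$. For $r\ge1$ the latter exceeds $2\cdot4^\zeta$, while the former equals $2^{1+\zeta}$ at $r=1$. ∎

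**Lattice mini-batches.** Let $\mathcal G\subset\mathbb T^d$ be a subgroup of order $b$, and average the gradient in (1) over the batch $x_t+\mathcal G$. Divide the modes into $b$ classes according to the restriction of $e_n$ to $\mathcal G$.

**Proposition 3.** *Suppose that $U_*<1$ for each class taken separately. Then Theorem 1 holds unchanged, and (8) holds with the integral averaged over the classes.*

Thus no fixed batch size removes the resonances. See Appendix F.3.

## 6 Discussion

The noise-dominated phase does not require randomness. Any pointwise update deposits error in the high modes, and the sampling scheme decides how quickly that error is removed. Independent sampling treats modes of similar size alike. A rotation protects a few of them, and for $\zeta>\frac12$ these few determine the loss.

Our statements concern time-averaged losses and badly approximable rotations. We do not treat the boundary $U_*=1$, other $\theta$, or sequences without translation structure, such as those of Halton and Sobol.

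## A Related work

**Independent samples.** Power-law bounds for noiseless SGD are due to Berthier et al. (2020) and Varre et al. (2021). VKY obtained exact constants with momentum. We adopt their model, their time averaging and their Tauberian approach.

**Sample order.** Laruelle and Pagès (2012) and Lu et al. (2022) give guarantees that improve with the equidistribution of the samples. They do not address the sharp rates of ill-conditioned infinite-dimensional problems. The closest exact comparison is by De Sa et al. (2026). For isotropic Gaussian data they show that shuffling once preserves the exponent and improves the constant. Worst-case gaps between cyclic and random orders are known in finite dimension (Sun and Ye, 2021). In our setting the exponent itself changes, for every kernel and target satisfying (3) with $\zeta>\frac12$.

**Stationary Kaczmarz iterations.** For $\beta=0$ and $\alpha\operatorname{Tr}\mathbf H=1$, the iteration is the Kaczmarz algorithm along a stationary sequence. Kwapień and Mycielski (2001) proved that this algorithm converges for all vectors exactly when the spectral measure is singular or Lebesgue. The reciprocal Cauchy transform $G$, and its link with the inner functions of Clark (1972), come from that theory (Herr and Weber, 2017; Berner et al., 2026). Those results concern convergence and frame properties. To our knowledge, the rates and phases above are new.

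**Other borrowed ideas.** Glover (1977) described adaptive filters with sinusoidal inputs as time-invariant systems. Banman et al. (2022) showed that periodic sampling can destabilize momentum through resonance. Lemma 3 below is a spectral averaging estimate in the spirit of Simon and Wolff (1986). The Cauchy law in Appendix F.2 is the classical lemma of Boole and Löwner.

## B Estimates on circles

Implied constants may depend on the problem and on $\alpha,\beta$, but not on $\varepsilon$, $\varphi$ or running indices. Fix a small $\eta\in(0,\frac14)$ with $\sigma=\nu-\eta>1$, and put $\eta'=\frac{\sigma-1}{\sigma+1}$. A *shell* is an index set $I_N=[N,2N)$ with $N$ a power of two.

We take $z=e^{-\varepsilon-2\pi i\varphi}$ with $0<\varepsilon\le1$, and $\int$ denotes integration over $\varphi\in\mathbb R/\mathbb Z$. Put

$$\rho_n=\varepsilon+\|\varphi-\varphi_n\|,\quad \rho_{ml}=\|\varphi_m-\varphi_l\|,\quad h_n=\frac{\lambda_n}{\rho_n},\quad P_l=1+\sum_{n<l}h_n,\quad Q_l=\sum_{n>l}h_n.$$

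Then $|R_n|\asymp1/\rho_n$ and $|u_n|\asymp h_n$. A superscript $N$, as in $D^N$, $F^N$, $\Phi^N$, means that only the modes $n<N$ are kept. Deleting modes does not increase $U_*$, so the estimates below hold uniformly for such subsystems.

### B.1 Small denominators

This subsection does not use stability, and it allows $\varepsilon=0$.

Since $|k_n|^d\lesssim n$, the phases are separated: $\rho_{ml}\ge c_0/\max(m,l)$ for $m\ne l$. Hence, for $m<2N$ and *all* $x>0$,

$$\#\{l\in I_N\setminus\{m\}:\rho_{ml}\le x\}\lesssim Nx. \tag{10}$$

The phases are also equidistributed. Indeed, summing geometric series along lattice lines gives

$$\sum_{n\le N}e_n(y)=o(N)\qquad\text{for each }y\in\mathbb T^d\setminus\{0\}, \tag{11}$$

and Weyl's criterion applies with $y$ a nonzero multiple of $\theta$.

The arcs $J_n=\{\varphi:\|\varphi-\varphi_n\|<c_0/(4n)\}$ are disjoint within a shell. On $J_n$ we have $\rho_m\asymp\varepsilon+\rho_{mn}$ for all $m<n$. Separation also gives

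$$\sum_{n\in I_N:\,\varphi\notin J_n}\rho_n^{-1}\lesssim N\log2N,\qquad \sum_{n\in I_N:\,\varphi\notin J_n}\rho_n^{-2}\lesssim\min\{N^2,N/\varepsilon\}. \tag{12}$$

Since $\nu>1$, the terms $h_n$ with $\varphi\notin J_n$ have a bounded sum. At most one term per shell remains. Thus, for any index set $S$,

$$\sum_Sh_n\lesssim1+\sup_Sn^\eta h_n,\qquad \Big(\sum_Sh_n\Big)^2\lesssim1+\sum_S\varpi_nh_n^2\mathbf 1_{J_n}. \tag{13}$$

The second bound is Cauchy–Schwarz with weights $\varpi_n=\max(n/N_0,N_0/n)^\eta$. It is uniform in $N_0\ge1$.

Let $Y_l=1+\sum_{m<l}\lambda_m/\rho_{ml}$. Let $A_l$ be the same expression with the largest term of the sum deleted. On $J_l$, for every $N\le l$,

$$P_N\lesssim Y_l,\qquad P_N\lesssim A_l+|D^N|. \tag{14}$$

For the second bound, all terms of $D^N$ but one have moduli summing to $O(A_l)$. The remaining term is therefore $O(A_l+|D^N|)$.

**Lemma 1.** *For $l\in I_N$ we have $Y_l\lesssim N$. For $y>0$,*

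$$\#\{l\in I_N:Y_l>y\}\lesssim N/y,\qquad \#\{l\in I_N:A_l>y\}\lesssim Ny^{-1-\sigma}.$$

*Consequently $\sum_{I_N}A_l^2\lesssim N$ and $\sum_{I_N}A_l^4\lesssim N^{2-\eta'}$.*

*Proof.* The first bound follows from separation. For the counts we may assume $y$ is large. If $Y_l>y$, then (13) at $\varphi=\varphi_l$ gives $m<l$ with $\rho_{ml}\lesssim m^{-\sigma}/y$. Now sum (10) over $m$.

If $A_l>y$, the same argument works after deleting any one index. So there are $m<n<l$ with $\rho_{ml}\lesssim m^{-\sigma}/y$ and $\rho_{nl}\lesssim n^{-\sigma}/y$. In particular $\rho_{mn}\lesssim m^{-\sigma}/y$. Indices $n>m$ with $\rho_{mn}\le x$ satisfy $n\ge c_0/x$, so by (10) they have $\sum n^{-\sigma}\lesssim x^\sigma$. The number of possible $l$ is thus at most a constant times

$$\frac Ny\sum_m\Big(\frac{m^{-\sigma}}y\Big)^\sigma\lesssim Ny^{-1-\sigma}.$$

This gives $\sum A_l^2\lesssim N$ and $\max_{I_N}A_l\lesssim N^{1/(1+\sigma)}$, and hence the fourth-moment bound. ∎

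For $0<\delta<1$, call $l$ *$\delta$-regular* if $\rho_{ml}\ge\delta m^{-\sigma}$ for all $m<l$. Similarly, let

$$E_\delta=\{\varphi:\|\varphi-\varphi_m\|\ge\delta m^{-\sigma}\text{ for all }m\}.$$

The complement of $E_\delta$ has measure $O(\delta)$. By (13), $\sum|u_n(e^{-2\pi i\varphi})|\lesssim1/\delta$ on $E_\delta$. By dominated convergence, the series for $D$ and $F$ equal their radial limits there.

**Lemma 2.** *(a) At most $O(\delta NM^{1-\sigma})$ indices $l\in I_N$ violate the regularity condition at some $m\ge M$.*

*(b) Let $l$ be $\delta$-regular and $\|\varphi-\varphi_l\|\le B'\varepsilon$. Then, with constants depending on $\delta$ and $B'$,*

$$\rho_n\gtrsim\rho_{nl}\gtrsim n^{-\sigma}\quad(n\ne l),\qquad \sum_{n\ge M,\,n\ne l}h_n\lesssim M^{-\eta}.$$

*Proof.* Part (a) follows from (10). In (b), $\rho_{nl}\le(1+B')\rho_n$ by the triangle inequality. The lower bound on $\rho_{nl}$ is regularity for $n<l$ and separation for $n>l$. By (12), each shell contributes $O(N^{-\nu}(N^\sigma+N\log2N))=O(N^{-\eta})$. ∎

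### B.2 Integral estimates

Assume $U_*<1$. Put $D_l=D-u_l$ and $g_l=|R_lG|$. By (7), $|G|\lesssim1$ and $|D_l|\gtrsim1$.

**Lemma 3.** *We have*

$$g_l\lesssim\frac{|D_l|}{\lambda_l},\qquad \int g_l^2\lesssim\frac1{\varepsilon+\lambda_l},\qquad \int g_l^2|D_l|^2\lesssim\frac1\varepsilon.$$

*Proof.* The first bound follows from $u_lG=1-D_lG$. Next, $(1-e^{-2\varepsilon})|R_l|^2$ is a Poisson kernel, and $\operatorname{Re}G=|G|^2\operatorname{Re}D$ is harmonic. Using $\operatorname{Re}G\le1/\operatorname{Re}D$ and (7), we get

$$\int g_l^2\operatorname{Re}D=\frac{\operatorname{Re}G(e^{-2\varepsilon}\bar\omega_l)}{1-e^{-2\varepsilon}}\lesssim\frac1{\varepsilon+\lambda_l}.$$

Since $\operatorname{Re}D\gtrsim1+\varepsilon h_l^2/\lambda_l$, this yields the second bound and also $\int g_l^2h_l^2\lesssim1/\varepsilon$. The third bound follows from $g_l|D_l|\le|R_l|+g_l|u_l|$. ∎

**Lemma 4.** *We have*

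$$\int_{J_l}g_l^2P_l^2\lesssim\frac{A_l^2}{\varepsilon+\lambda_l}+\min\Big\{\frac{Y_l^2}{\lambda_l},\frac1\varepsilon\Big\},\qquad \sum_{l\in I_N}\int_{J_l^c}g_l^2P_l^2\lesssim\min\Big\{N^2,\frac N\varepsilon\Big\}. \tag{15}$$

*Consequently,*

$$\sum_{l\in I_N}\int g_l^2P_l^2\lesssim\Theta_N:=\min\big\{N^{\nu+2},\ N^{1+\nu/2}\varepsilon^{-1/2},\ N/\varepsilon\big\}. \tag{16}$$

*Proof.* Use (13) with $N_0=1$ and the relation $g_l^2h_n^2\asymp\lambda_n^2g_n^2/\rho_l^2$. Lemma 3, together with (12) at $\varphi=\varphi_l$, gives

$$\int g_l^2Q_l^2\lesssim\frac1\varepsilon+\sum_{n>l}\frac{n^{-\sigma}}{(\varepsilon+\rho_{nl})^2}\lesssim\frac1\varepsilon.$$

On $J_l$, (14) gives both $P_l\lesssim Y_l$ and $P_l\lesssim A_l+|D_l|+Q_l$. Lemma 3 now proves the first part of (15). The second part follows from (12) and

$$\int|G|^2P_\infty^2\lesssim1+\sum_nn^\eta\lambda_n^2\int g_n^2\lesssim1.$$

Finally, Lemma 1 gives $\sum_{I_N}\min(Y_l,y)^2\lesssim N\min(N,y,y^2)$ for $y>0$. Apply this with $y^2=N^{-\nu}/\varepsilon$. The other contributions, $N/(\varepsilon+N^{-\nu})$ and $\min(N^2,N/\varepsilon)$, are also $O(\Theta_N)$. ∎

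## C Exponential divergence

Let $U_*>1$. Then $1-\frac{\alpha_{\rm eff}}2\operatorname{Re}F(\beta e^{-2\pi i\varphi})<0$ on some closed arc. By equidistribution and Lemma 2(a), for small $\delta$ this arc contains the phases of infinitely many $\delta$-regular indices. Take a subsequence with $\varphi_l\to\varphi_*$. Then $\varphi_*\in E_\delta$. Since $F$ is imaginary at $e^{-2\pi i\varphi_*}$, (6) shows that $D_*=D(e^{-2\pi i\varphi_*})$ has negative real part.

By Lemma 2(b), along this subsequence

$$D\big(\bar\omega_l(1-\lambda_ls)\big)\longrightarrow D_*+\alpha_{\rm eff}/s$$

locally uniformly in $\operatorname{Re}s>0$. The limit vanishes at $s=-\alpha_{\rm eff}/D_*$, which lies in that half-plane. By Hurwitz's theorem, $D$ has a zero in the unit disc, and this zero is not the origin since $D(0)=1$. Every off-diagonal entry of $\Phi$ has a pole there. Choosing a column with positive weight in (5) completes the proof of Proposition 2. ∎

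## D Upper bounds in Theorem 1

Let $p=\min\{\varkappa+1,2\nu\}$. We use only $w_n\lesssim n^{-p}$. The columns of $\Phi$ satisfy

$$\sum_n|\Phi_{nl}|^2=g_l^2\Big(|D_l|^2+\sum_{n\ne l}|u_n|^2\Big)\lesssim g_l^2(P_l+Q_l)^2. \tag{17}$$

Since $p\le2\nu$, every pair of indices can be charged to the larger one:

$$l^{-p}g_l^2h_n^2\lesssim n^{-p}g_n^2h_l^2\qquad(l<n). \tag{18}$$

Applying (13) to $Q_l$ and then (18), we obtain

$$\|\Phi\|_w^2\lesssim\sum_ll^{-p}g_l^2(P_l+Q_l)^2\lesssim\sum_ll^{-p}\varpi_l\,g_l^2P_l^2. \tag{19}$$

### D.1 The case $p<\nu+2$

Parseval's identity and (16) give

$$2\sum_te^{-2\varepsilon t}L(t)=\int\|\Phi\|_w^2\lesssim\sum_{N\text{ dyadic}}\varpi_NN^{-p}\Theta_N. \tag{20}$$

As a function of $N$, the product $N^{-p}\Theta_N$ is piecewise a power. Its exponents are $\nu+2-p>0$, then $1+\nu/2-p$, then $1-p<0$. The breaks are at $\varepsilon^{-1/(\nu+2)}$ and $\varepsilon^{-1/\nu}$.

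The maximum is at the second break if $\zeta<\frac12$ and at the first if $\zeta>\frac12$. Let $N_0$ be the maximizing break. For small $\eta$, the terms in (20) decay geometrically away from $N_0$, and their sum is $O(\varepsilon^{\xi-1})$. Taking $\varepsilon=1/T$ gives

$$\sum_{t\le T}tL(t)\le T\sum_{t\le T}L(t)\lesssim T^{2-\xi}.$$

### D.2 The case $p\ge\nu+2$

Here $\nu\ge2$ and $\xi=p/(\nu+2)\ge1$. Early times now dominate (20), so we add one shell at a time. Pad the truncated matrices with zeros and set $\Delta_N=\Phi^{2N}-\Phi^N$. The series $\sum_N\Delta_N$ converges to $\Phi$ entrywise, locally uniformly in the disc.

**Step 1: the size of one increment.** In this step $G$ and $g_l$ refer to the modes $n<2N$, and $G_-=1/D^N$. We claim that

$$\|\Delta_N\|_w^2\lesssim N^{-p}\Big[\sum_{l\in I_N}g_l^2P_l^2+P_N^4|G|^2|G_-|^2\Big(\sum_{l\in I_N}\rho_l^{-1}\Big)^2\Big]. \tag{21}$$

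Entries with a row or column in $I_N$ give the first term, by (17), (18) and (13) with $N_0=N$. For $n,l<N$ the entry is $u_nR_lGG_-\sum_{m\in I_N}u_m$. These entries give the second term, because $\sum_{l<N}l^{-p}|R_l|^2\lesssim N^{2\nu-p}P_N^2$.

By (12), the last factor in (21) is at most a constant times

$$\sum_{l\in I_N}\mathbf 1_{J_l}\rho_l^{-2}+N^2\log^22N.$$

Consider the arc terms first. On $J_l$, (14) shows that either $P_N\lesssim A_l$ or $P_N|G_-|\lesssim1$. Hence $P_N^4|G_-|^2\lesssim A_l^4+P_l^2$. By Lemmas 1, 3 and 4, these terms contribute $O(N^{\nu+2-\eta'}+\Theta_N)$ to the integral of the bracket.

For the logarithmic term, work in either truncated system. By (13), $P_\infty^2\lesssim N^\eta(1+\sum h_n^2)$. By Lemma 3, $h_n|G|\lesssim P_n+Q_n$. Therefore

$$\Big(|G|^2\sum_nh_n^2\Big)^2\lesssim\sum_n\lambda_n^2g_n^2(P_n+Q_n)^2.$$

Apply (19) with $p=2\nu$ and $N_0=1$, and then (16). Since $\nu\ge2$, the right side has integral $O(N^\eta)$. Thus $\int P_N^4(|G|^4+|G_-|^4)\lesssim N^{3\eta}$, and the logarithmic term contributes $O(N^3)$, which is $O(N^{\nu+2-\eta'})$.

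Altogether, the right side of (21) has integral at most a constant times

$$N^{-p}\big(\Theta_N+N^{\nu+2-\eta'}\big). \tag{22}$$

**Step 2: continuation past the unit circle.** Take $\varepsilon=\varepsilon_N=cN^{-\nu-2}$ with $c$ small. Consider either truncated system, assumed nonempty. Fix $\varphi$ and let $\varphi_j$ be the nearest phase. Then $\rho_n\gtrsim\max(\rho_j,1/N)$ for $n\ne j$.

Put $\Pi(z)=(1-z\omega_j)D(z)$. On the radial segment from $e^{-\varepsilon-2\pi i\varphi}$ to $e^{\varepsilon-2\pi i\varphi}$,

$$|\Pi'|\lesssim1+\sum_{n\ne j}\lambda_n\big(\rho_n^{-1}+\rho_j\rho_n^{-2}\big)\lesssim N.$$

At the inner endpoint, Lemma 3 gives $|\Pi|=1/g_j\gtrsim\lambda_j/|D_j|\gtrsim N^{-\nu-1}$. So for small $c$, $|\Pi|$ changes by at most a factor of two along the segment.

The singularities of the truncated $\Phi$ at $\bar\omega_j$ are removable, since $R_jG=1/\Pi$ and $\Phi_{jj}=D_j/\Pi$. Hence $\Delta_N$ is analytic for $|z|\le e^{\varepsilon_N}$. At the two endpoints of each segment, the values of $|R_n|$, $|u_n|$, $|G|$ and $|G_-|$ are comparable. So (21) and (22) also hold on the outer circle, and

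$$\sum_te^{2\varepsilon_Nt}\big\|[z^t]\Delta_N\big\|_w^2\lesssim N^{\nu+2-p}. \tag{23}$$

**Step 3: summation.** Let $N_*=T^{1/(\nu+2)}$. Use (23) for $N<N_*$, and (22) with $\varepsilon=1/T$ for $N\ge N_*$. Fatou's lemma and Minkowski's inequality give

$$\Big(\sum_{T\le t<2T}L(t)\Big)^{1/2}\lesssim\sum_{N<N_*}N^{\frac{\nu+2-p}2}e^{-c(N_*/N)^{\nu+2}}+\sum_{N\ge N_*}\Big(N^{1+\frac\nu2-p}T^{\frac12}+N^{\nu+2-p-\eta'}\Big)^{1/2}.$$

Both dyadic sums are $O(N_*^{(\nu+2-p)/2})=O(T^{(1-\xi)/2})$. Since $\xi<2$, summing over dyadic time intervals proves the upper bound. ∎

## E Lower bound in the resonant phases

Let $\zeta>\frac12$, so that $\xi=p/(\nu+2)$. Fix $l$ with $w_l>0$, and let $N$ be any large number.

The pigeonhole principle gives $k\ne0$ with $|k|^d\lesssim N$ and $\|k\cdot\theta\|\le1/N$. Bad approximability then forces $|k|^d\asymp N$ and $\|k\cdot\theta\|\asymp1/N$. Let $j$ be the index of $k_l+k$, so that $j\asymp N$ and $\rho_{jl}\asymp1/N$. Put

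$$\tau=N^{-\nu-1},\qquad \gamma=N^{-\nu-2}.$$

If $|y|=1$, $|1-y\omega_j|\asymp\tau$ and $0<s\le\tau$, then the $j$-th term alone gives

$$\operatorname{Re}F^M\big((1-s)y\big)\gtrsim\lambda_js/\tau^2\asymp s/\gamma\qquad(j<M\le\infty). \tag{24}$$

The next lemma shows that the resonance between $j$ and $l$ survives the influence of all higher modes.

**Lemma 5.** *There is $y$ with $|y|=1$, $|1-y\omega_j|\asymp\tau$ and $|F((1-\gamma)y)|\lesssim1$.*

*Proof.* For finite $M$,

$$F^M(e^{-2\pi i\varphi})=i\sum_{n<M}\lambda_n\cot\pi(\varphi_n-\varphi).$$

This has exactly one zero between consecutive poles, and these are all the zeros of the rational function $F^M$. Partial fractions give

$$\operatorname{Re}\frac1{F^M(z)}=\sum_{y:\,F^M(y)=0}q_y\frac{1-|z|^2}{|y-z|^2},\qquad \frac1{q_y}=2\big|(F^M)'(y)\big|\asymp\sum_{n<M}\frac{\lambda_n}{|1-y\omega_n|^2}. \tag{25}$$

Call a zero *good* if $|1-y\omega_j|\asymp\tau$ and $q_y\gtrsim\gamma$. We find a good zero for one value of $M$ and then increase $M$. The constants will worsen at each step, but the number of steps is bounded.

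*Start.* Take $M=N^a$ with $(\nu+1)/\sigma<a<\nu+1$. Then $j<M$ and $\tau=o(1/M)$. For $\|\varphi-\varphi_j\|=O(\tau)$, the $l$-th cotangent term has constant sign and size $\asymp N$. The terms with $n\ne j,l$ have total modulus $o(N)$, because for any fixed $n_0$:

- those with $n\le n_0$ are bounded;
- those with $n_0<n\le N$ contribute $O(N\sum_{n>n_0}\lambda_n)$;
- those with $N<n<M$ contribute $O(1)$, by separation, as in (12).

The intermediate value theorem gives a zero at distance $\asymp\lambda_j/N\asymp\tau$ from $\varphi_j$. At this zero $1/q_y\lesssim\lambda_j/\tau^2+MN\lesssim1/\gamma$, so it is good.

*Step.* Let $y$ be a good zero of $F^M$ with $M\ge N^a$. Put $s=\max(M^{-\sigma},\gamma)=o(\tau)$ and $z=(1-s)y$. By (25), $|F^M(z)|\lesssim s/\gamma$. By (12),

$$\sum_{n\ge M}\frac{\lambda_n}{|1-z\omega_n|}\lesssim1+\frac{M^{-\nu}}s\lesssim1.$$

So $|F^{M'}(z)|\lesssim s/\gamma$ for all $M\le M'\le\infty$. If $s=\gamma$, the lemma is proved.

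Otherwise take $M'=M^\sigma=1/s$. By (24), $\operatorname{Re}(1/F^{M'}(z))\gtrsim\gamma/s$. Let $B$ be a large constant and $z'=(1-Bs)y$. For a zero farther than $Bs$ from $y$, the Poisson kernel in (25) at $z$ is $O(1/B)$ times its value at $z'$. By (24), these zeros together contribute at most a constant times

$$\frac1B\operatorname{Re}\frac1{F^{M'}(z')}\lesssim\frac\gamma{B^2s}.$$

For large $B$, the zeros within $Bs$ of $y$ must therefore have $\sum q\gtrsim\gamma$. By interlacing and separation there are only $O(B)$ of them. One of them is a good zero of $F^{M'}$.

Each step replaces $M$ by $M^\sigma$. We reach $s=\gamma$ after a number of steps independent of $N$. ∎

Take $y$ from Lemma 5, and put $z=(1-\gamma)y$ and $z'=(1-B\gamma)y$. At both points $|R_l|\asymp N$ and $|R_j|\asymp1/\tau$. By (6), $|G(z)|\gtrsim1$. By (7) and (24), $|G(z')|\lesssim1/B$. For a large constant $B$ this gives

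$$|\Phi_{lj}(z)-\Phi_{lj}(z')|\gtrsim1/\gamma,\qquad |\Phi_{jl}(z)-\Phi_{jl}(z')|\gtrsim\lambda_j/\gamma.$$

For any series $a(z)=\sum a_tz^t$, Cauchy–Schwarz gives

$$|a(z)-a(z')|^2\lesssim\Big(\gamma\sum_tte^{-\gamma t}|a_t|\Big)^2\lesssim\sum_tte^{-\gamma t}|a_t|^2.$$

Hence, by (5),

$$\sum_tte^{-\gamma t}L(t)\gtrsim\gamma^{-2}\big(w_j+w_l\lambda_j^2\big)\gtrsim\gamma^{-2}N^{-p}=\gamma^{\xi-2}.$$

When $p=2\nu$, no lower bound on $w_j$ is needed here.

By Appendix D, the times $t>B'/\gamma$ contribute less than half of this lower bound if the constant $B'$ is large. Choosing $\gamma=B'/T$ proves the lower bound for $\zeta>\frac12$.

For $\zeta<\frac12$ the lower bound is contained in Theorem 2. For $\zeta=\frac12$, note that (5) is monotone in the weights, and compare with $w_nn^{\pm s}$ for small $s>0$. This completes the proof of Theorem 1. ∎

## F The leading constant

### F.1 Proof of (8)

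Here $p=\varkappa+1<1+\nu/2$, and we take $\eta$ small enough that $2\sigma>p$. Put $N_0=\varepsilon^{-1/\nu}$. We evaluate $\int\|\Phi\|_w^2$ on the scale $\varepsilon^{\zeta-1}=N_0^{1-p}/\varepsilon$.

Let $\Omega$ be the union of the windows $\|\varphi-\varphi_l\|\le B'\varepsilon$ over the $\delta$-regular $l\in[N_0/B,BN_0]$. For small $\varepsilon$ these windows are disjoint and lie in the arcs $J_l$. We take limits in the order $\varepsilon\to0$, $B'\to\infty$, $\delta\to0$, $B\to\infty$.

**Outside $\Omega$.** We split the majorant (19) into four parts. After division by $\varepsilon^{\zeta-1}$, each vanishes in the iterated limit.

1. Indices outside $[N_0/B,BN_0]$ give $O(B^{-c})$ for some $c>0$, by the geometric decay in (20).
2. For the remaining indices, the sets $J_l^c$ give $O_B(N_0\varepsilon)$, by (15).
3. There are $O_B(\delta N_0)$ irregular indices. By (15) and the tail bound for $A_l$ in Lemma 1, their arcs give $O_B(\delta^{\eta'})$.
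4. For regular $l$ we have $P_l\lesssim1/\delta$ on $J_l$, and $g_l\lesssim1/\rho_l$. The parts of these arcs outside the windows give $O_{B,\delta}(1/B')$.

**Other columns inside a window.** Now let constants depend on $B,B',\delta$. On the window of $l$, Lemma 2(b) gives $P_\infty\lesssim1$. By (17), Lemma 2(b) and (12), the columns $m\ne l$ contribute pointwise at most a constant times

$$\sum_{m<l}\frac{m^{-p}}{\rho_{ml}^2}+\frac1\varepsilon\sum_{m>l}\frac{m^{-p}}{\rho_{ml}}\lesssim N_0^{2\sigma-p}+\frac{N_0^{1-p}\log N_0}{\varepsilon}=o\big(N_0^{-p}\varepsilon^{-2}\big).$$

Since $|\Omega|\lesssim N_0\varepsilon$, their integral is $o(\varepsilon^{\zeta-1})$.

**The main term.** On the window of $l$, write $\varphi=\varphi_l+\varepsilon x$. Then $1-z\omega_l\sim\varepsilon(1+2\pi ix)$ and $(1-z\omega_l)u_l\sim\alpha_{\rm eff}\lambda_l$. Since $\operatorname{Re}D_l>0$, (17) gives uniformly

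$$\sum_n|\Phi_{nl}|^2\sim\frac1{\varepsilon^2}\cdot\frac{1+|D_l|^{-2}\sum_{n\ne l}|u_n|^2}{\big|1+2\pi ix+\alpha_{\rm eff}\lambda_l/(\varepsilon D_l)\big|^2}.$$

Keep only the indices below a fixed $M$, both in this expression and in the definition of regularity. By Lemma 2, the resulting normalized error tends to zero as $M\to\infty$, uniformly for small $\varepsilon$.

The truncated second factor is asymptotically a bounded continuous function of $(l/N_0,\varphi_l,x)$, with $\varphi_l$ restricted to a finite union of arcs. By equidistribution, the measures $N_0^{-1}\sum_l\delta_{(l/N_0,\varphi_l)}$ converge to Lebesgue measure on $[1/B,B]\times\mathbb R/\mathbb Z$. Letting $\varepsilon\to0$ and then $M\to\infty$, the main term divided by $\varepsilon^{\zeta-1}$ tends to

$$\int_{1/B}^B\varkappa Ky^{-\varkappa-1}\int_{E_\delta}\int_{-B'}^{B'}\frac{W(\varphi)\,dx\,d\varphi\,dy}{\big|1+2\pi ix+\alpha_{\rm eff}\Lambda y^{-\nu}G(e^{-2\pi i\varphi})\big|^2}.$$

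Remove the cutoffs by monotone convergence. The integral over $x$ equals $W/\big(2(1+\alpha_{\rm eff}\Lambda y^{-\nu}X)\big)$. The substitution $s=y^{-\nu}$ turns the integral over $y$ into a beta integral. We obtain

$$2\sum_te^{-2\varepsilon t}L(t)\sim\frac K2\,\Gamma(1+\zeta)\Gamma(1-\zeta)(\alpha_{\rm eff}\Lambda)^{-\zeta}\,\varepsilon^{\zeta-1}\int WX^{-\zeta}.$$

The last integral is finite by Appendix D.1.

Equivalently, $\sum_te^{-st}L(t)\sim C\,\Gamma(1-\zeta)s^{\zeta-1}$ as $s\to0$. Since $L\ge0$, Karamata's theorem (Feller, 1971, XIII.5) gives $\sum_{t\le T}L(t)\sim CT^{1-\zeta}/(1-\zeta)$. Summation by parts gives (8). ∎

### F.2 Proof of (9)

Let $\beta=0$. Almost everywhere on the unit circle, $F=iY\operatorname{Tr}\mathbf H$ with $Y$ real. By (6), $D=(1+irY)/(1+r)$, so

$$X=\frac{1+r}{1+r^2Y^2},\qquad |G|^2=\frac{(1+r)^2}{1+r^2Y^2}.$$

The function $\chi=(F-\operatorname{Tr}\mathbf H)/(F+\operatorname{Tr}\mathbf H)$ is inner and vanishes at $0$. Thus $\int\chi^m=0$ for $m\ge1$, so $\chi$ is uniformly distributed on the circle. This means that $Y$ is standard Cauchy, and

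$$\int X^{-\zeta}=(1+r)^{-\zeta}\mu(r). \tag{26}$$

For the other part of $W$ we need the distribution of $Y$ under the weight $|R_n|^2$. For $|y|<1$, the kernel

$$\psi_y(z)=\frac{1-\overline{\chi(y)}\chi(z)}{1-\bar yz}$$

lies in the model space $H^2\ominus\chi H^2$ and reproduces values at $y$ in that space. Its squared norm is $(1-|\chi(y)|^2)/(1-|y|^2)$.

Let $y=(1-s)\bar\omega_n$ with $s\downarrow0$. By dominated convergence $sF(y)\to2\lambda_n$, so $(1-\chi(y))/s\to\operatorname{Tr}\mathbf H/\lambda_n$. Hence the $\psi_y$ are bounded in $H^2$ and converge weakly to $\psi=(1-\chi)R_n$. It follows that $\psi\perp\chi H^2$ and

$$\|\psi\|_{H^2}^2=\lim\psi(y)=\operatorname{Tr}\mathbf H/\lambda_n.$$

In particular $\int\chi^m|\psi|^2=0$ for $m\ge1$. So $\chi$ is also uniformly distributed under $|\psi|^2d\varphi$. Since $|1-\chi|^2=4/(1+Y^2)$, for every measurable $h\ge0$,

$$\int h(Y)|R_n|^2=\frac{\operatorname{Tr}\mathbf H}{4\pi\lambda_n}\int_{\mathbb R}h(y)\,dy.$$

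Multiply by $\alpha^2\lambda_n^2$, sum over $n$, and use $\alpha\operatorname{Tr}\mathbf H=2r/(1+r)$. With $h(Y)=|G|^2X^{-\zeta}$ this gives

$$\int(W-1)X^{-\zeta}=\frac{r^2}{\pi(1+r)^\zeta}\int_{\mathbb R}(1+r^2y^2)^{\zeta-1}dy=(1+r)^{-\zeta}r\mu(1).$$

Add (26) and compare (8) with (4), noting that $2/(2-\alpha\operatorname{Tr}\mathbf H)=1+r$. This proves (9). ∎

### F.3 Proof of Proposition 3

The average of $e_l\bar e_n$ over $\mathcal G$ is $1$ if $l$ and $n$ are in the same class, and $0$ otherwise. So in the proof of Proposition 1, the sum $\sum_la_{t,l}$ is restricted to the class of $n$. The dynamics splits into $b$ subsystems, and their losses add.

Appendices B and D apply to each subsystem, with all sums restricted to its class. In Appendix E, take $j$ to be the index of $k_l+bk$, which lies in the class of $l$.

Finally, the indicator of a class is a linear combination of the functions $n\mapsto e_n(y)$, $y\in\mathcal G$, with constant term $1/b$. By (11), each class has density $1/b$ and equidistributed phases. Appendix F.1 therefore applies to each class with an extra factor $1/b$. ∎
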